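# COST-SENSITIVE MULTICLASS PREDICTION: OPTIMAL RISK BOUNDS FROM THE $\Psi_B$-DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinstein, Bartlett and Rubinstein [17] bound the risk of multiclass prediction with $q$ labels and $n$ examples by $(2q-3)D/n$, where $D$ is the $\Psi_B$-dimension of the class. For zero-one loss a smaller dimension is now known to be the right one. In this note we show that $D$ is exactly the right capacity when each example assigns an arbitrary cost in $[0,1]$ to each label. For every class with $1\le D<\infty$ and every best-in-class risk $L\le 1/4$, the minimax excess risk is of order $\min\{1,\sqrt{LD/n}+D/n\}$, with absolute constants. If only the cost of one uniformly random label is observed, as in policy learning from a randomized trial, the same formula holds with $n/q$ in place of $n$. The learner is randomized and improper, and is not computationally efficient.

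## 1. Cost-Sensitive Risk Bound & Policy Learning Bound

This note determines, for each multiclass function class, the optimal rate of learning under example-dependent costs. Let $\mathcal Y=\{0,\ldots,q-1\}$ with $q>1$, and let $\mathcal X$ be an instance domain. We assume the usual measurability conditions, which are automatic for countable $\mathcal X$. The following capacity is due to Ben-David *et al.* [3], and is taken in the form used in [17].

**Definition 1.** *For $\mathcal F\subseteq\mathcal Y^{\mathcal X}$, the dimension $\Psi_B\text{-dim}(\mathcal F)$ is the supremum of those $k$ for which there are points $x_1,\ldots,x_k\in\mathcal X$, not necessarily distinct, and translations $\psi_1,\ldots,\psi_k:\mathcal Y\to\{0,1,\star\}$ such that*
$$\{0,1\}^k\ \subseteq\ \{(\psi_1(h(x_1)),\ldots,\psi_k(h(x_k))):h\in\mathcal F\}\ .$$
*Throughout, $D=\Psi_B\text{-dim}(\mathcal F)$, and we assume $1\le D<\infty$.*

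**Definition 2.** *An example is a pair $(x,c)\in\mathcal X\times[0,1]^{\mathcal Y}$ drawn from an unknown distribution $P$. The risk of a predictor $f:\mathcal X\to\mathcal Y$ and the best-in-class risk are*
$$R(f)=\mathbb E\,[c(f(x))]\ ,\qquad L=\inf_{h\in\mathcal F}R(h)\ .$$
*A learner receives $n$ independent examples and returns a predictor $\hat f$, which need not lie in $\mathcal F$. Under* full feedback *it observes each $(x,c)$. Under* logged feedback *it observes only $(x,a,c(a))$, where given $(x,c)$ the label $a$ is drawn from a known distribution $\pi(\cdot\mid x)$. Logging is* uniform *if $\pi\equiv1/q$.*

Ordinary classification is the case in which one label costs $0$ and the rest cost $1$. In general there is no true label, and many labels may cost nothing. Our main result follows.

**Theorem 3.** *There is an absolute constant $C$ such that each class $\mathcal F$ has a randomized full-feedback learner with the following property. For all $P$, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
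$$R(\hat f)\ \le\ L+C\left(\sqrt{\frac{L\,(D+\log(1/\delta))}{n}}+\frac{D+\log(1/\delta)}{n}\right).$$
*The learner is given neither $L$ nor $\delta$.*

The bound is matched for every class separately.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Put $\theta=1$ for full feedback and $\theta=1/q$ for uniform logging. Consider any $\mathcal F$, $n\ge1$, $L\in[0,1/4]$ and $\delta\in(0,1/16]$, and let $d=D+\log(1/\delta)$. For every learner there is a distribution under which the least risk of any predictor is $L$ and is attained in $\mathcal F$, while with probability greater than $\delta$,*
$$R(\hat f)\ \ge\ L+c_0\min\left\{1,\ \sqrt{\frac{Ld}{\theta n}}+\frac{d}{\theta n}\right\}.$$

For zero-one loss, the bound of [17] was strengthened by Simon and Szörényi [20], and Pabbaraju [16] has shown that the DS dimension gives the optimal realizable rate. Agnostic rates in terms of the DS and Natarajan dimensions, up to logarithmic factors, are due to Cohen *et al.* [5] and Li *et al.* [12]. Those dimensions cannot describe general costs. For the $q$ constant functions both equal $1$, as does the pseudo-dimension, whereas $D=\lfloor\log_2q\rfloor$.

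For general costs, classical VC theory gives Theorem 3 when $L$ is bounded away from zero, and otherwise loses logarithmic factors. For two labels this loss is unavoidable for proper learners [8]. It has been removed for improper learners in a line of work [19, 7, 8, 1] completed by Mathiasen, Qian and Zhivotovskiy [13], and we claim no novelty for that case. The majority votes used in [19, 7] do not carry over to general costs, because predictors that all pay nothing at a point need not agree there.

The sharp dependence on small $L$ also settles logged feedback, where it is needed even when $L$ is constant. Earlier regret bounds for that setting are in terms of the VC dimension for two labels [11, 2] and an entropy integral for several labels [21].

**Corollary 5.** *Under logged feedback with $\pi(y\mid x)\ge\eta>0$ for all $x$ and $y$, the bound of Theorem 3 is attainable with $\eta n$ in place of $n$. Moreover, let $L\in[0,1/4]$ and let $\theta$ be as in Theorem 4. For every $\mathcal F$, the minimax value of $\mathbb E\,R(\hat f)-L$ over distributions with best-in-class risk $L$ is within absolute constant factors of*
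$$\min\left\{1,\ \sqrt{\frac{LD}{\theta n}}+\frac{D}{\theta n}\right\}.$$

The difference between $D$ and the Natarajan dimension already matters for linear policies.

**Corollary 6.** *Let $p\ge4$ and $q\ge3$. Let $\mathcal F$ consist of the maps $x\mapsto\arg\max_y s_y(x)$ on $\mathbb R^p$, where the $s_y$ are affine and ties go to the smallest label. Then the rates above hold with $D=\Theta(pq\log q)$, although the Natarajan dimension is at most $q(p+1)$.*

Like the argument of [17], the proof of Theorem 3 reduces to the binary case through a random encoding of labels. Here each sampled point receives a single random bit. For $h\in\mathcal F$ define
$$h^\sharp(x,S)=\mathbf 1[h(x)\in S]\ ,\qquad x\in\mathcal X,\ S\subseteq\mathcal Y .$$
Replacing $\star$ by $0$ in Definition 1 shows that $\mathcal F^\sharp=\{h^\sharp:h\in\mathcal F\}$ has VC dimension exactly $D$.

Several other devices are borrowed: sampling from the error region of an earlier predictor [19, 7], enumerating labelings of a sample [9], covers that need only be right where the comparator is right [5], subsampling to avoid corrupted examples [10], and penalization by empirical variance [14]. The key step is Lemma 10. It gives a one-sided cover whose size depends on the relative accuracy required, but not on how small the risk is.

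### 1.1. Proof of Risk Bound.

Fix a comparator $h\in\mathcal F$, and suppose that a predictor $f$ of small risk is available. We approximate $h$ where $f$ errs (Lemma 8), and find a region in which the approximation can be used at small cost (Lemma 9). This gives a short list containing a predictor that rarely errs unless $h$ does (Lemma 10). Such lists first give risk within a constant factor of $R(h)$ (Lemma 12), and chaining them reduces the factor to one (Lemma 13).

The learner begins by replacing each cost vector $c$ by $y\mapsto\mathbf 1[c(y)>U]$, with a fresh uniform $U\in[0,1]$. This preserves every risk. We may therefore assume that costs lie in $\{0,1\}$, and write
$$\mathrm{Err}(f)=\{(x,c):c(f(x))=1\}\ ,\qquad R(f)=P(\mathrm{Err}(f))\ .$$

In this subsection $d\ge D$ is a real parameter, logarithms are natural, and $O(\cdot)$ hides absolute constants. We ignore rounding of sample sizes, which affects only those constants. The procedures below know $\mathcal F$ and their stated inputs, but not $h$ or $P$. Their bounds on sample size and list size hold unconditionally.

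**Lemma 7 (standard facts).** *Let $\mathcal B$ be a binary class of VC dimension at most $d$, and let $\alpha\in(0,1/2]$.*

(a) [18] *For $K\ge d$, the class $\mathcal B$ induces at most $(eK/d)^d$ patterns on any $K$ or fewer points.*

(b) [4] *Given $O(d\log(1/\alpha)/\alpha)$ independent points labeled by a member of $\mathcal B$, with probability at least $1-e^{-d}$ every consistent member of $\mathcal B$ has error at most $\alpha$.*

(c) [7] *There is a learner which, given $O(d/\alpha)$ such points, returns a classifier of error at most $\alpha$ with probability at least $1-e^{-d}$.*

(d) [15] *If an event of probability $p$ has frequency $\hat p$ in $m$ independent trials, then $\Pr\left(|\sqrt{\hat p}-\sqrt p|>t\right)\le2e^{-mt^2}$ for all $t>0$.*

**Lemma 8.** *Let a set $E$ of examples, $\epsilon\in(0,1]$ and $\gamma\in(0,1/2]$ be given. From $O(d\log(1/\gamma)/(\gamma\epsilon))$ examples one can form a non-empty list $G\subseteq\mathcal F$ with $\log|G|=O(d\log(1/\gamma))$ and the following property. If $P(E)\le\epsilon$, then with probability at least $1-e^{-d}$ some $g\in G$ satisfies*
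$$P\big(E\cap\{g(x)\ne h(x)\}\big)\ \le\ \gamma\epsilon\ .$$

*Proof.* Draw $m=Ad\log(1/\gamma)/(\gamma\epsilon)$ examples, where $A$ is a large constant. Let $x_1,\ldots,x_k$ be the instances of those lying in $E$, keeping only the first $\lceil m\epsilon\rceil$ if there are more. Choose independent uniformly random subsets $S_1,\ldots,S_k\subseteq\mathcal Y$. Call $(g^\sharp(x_i,S_i))_{i\le k}$ the *code* of $g\in\mathcal F$, and let $G$ contain one function for each code that occurs. The bound on $|G|$ follows from Lemma 7(a).

Put $p=P(E)\le\epsilon$. If $p\le\gamma\epsilon$ then any $g$ will do, so assume $p>\gamma\epsilon$. By Lemma 7(d), we have $k\ge mp/4$ except with probability $2e^{-mp/4}\le e^{-d-1}$. Given $k$, the pairs $(x_i,S_i)$ are independent, with $x_i$ distributed as the instance under $P(\cdot\mid E)$.

Let $\alpha=\gamma\epsilon/(2p)$, so that $\gamma/2\le\alpha<1/2$. Then $mp/4=Ad\log(1/\gamma)/(8\alpha)$. For large $A$ this is enough to apply Lemma 7(b) to $\mathcal F^\sharp$ with parameter $d+1$. Hence, except with probability $e^{-d-1}$, the function $g\in G$ sharing the code of $h$ satisfies $\Pr(g^\sharp\ne h^\sharp)\le\alpha$. A random set separates two distinct labels with probability exactly $1/2$. Thus $P(g(x)\ne h(x)\mid E)\le2\alpha$, and multiplying by $p$ gives the claim. □

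Outside $E$ the function $g$ may be very costly. The next lemma confines its use.

**Lemma 9.** *Let predictors $f,g$ and numbers $\epsilon\in(0,1]$, $\gamma\in(0,1/2]$ be given. From $O(d/(\gamma\epsilon))$ examples one can form a non-empty list $\mathcal T$ of subsets of $\mathcal X$ with $\log|\mathcal T|=O(d\log(1/\gamma))$ and the following property. If $R(f)\le\epsilon$ and $R(h)\le\epsilon$, then with probability at least $1-e^{-d}$ some $T\in\mathcal T$ satisfies*
$$P\big(\mathrm{Err}(f)\cap\{g(x)=h(x),\ x\notin T\}\big)\ \le\ \gamma\epsilon\ ,\tag{1.1}$$
$$P\big((\mathrm{Err}(f)\cup\mathrm{Err}(g))\cap\{x\in T\}\big)\ \le\ 3\epsilon\ .\tag{1.2}$$

*Proof.* Adjoin a dummy point $\bot$ to $\mathcal X$. Let $\mathcal B$ consist of the functions $x\mapsto\mathbf 1[h'(x)=g(x)]$ for $h'\in\mathcal F$, each extended by $0$ at $\bot$. Such a function is $x\mapsto h'^\sharp(x,\{g(x)\})$, so $\mathcal B$ has VC dimension at most $D$. Let $b\in\mathcal B$ be the function arising from $h$.

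Put $Z=\mathrm{Err}(g)\setminus\mathrm{Err}(f)$, and call an example *noisy* if it lies in $Z$ and has $b(x)=1$. Noisy examples lie in $\mathrm{Err}(h)$, so their total probability is at most $\epsilon$.

We first describe an ideal experiment. Draw an example and an independent coin $\xi$ with $\Pr(\xi=1)=\gamma$. Return $x$ if the example is in $\mathrm{Err}(f)$, or if it is a non-noisy member of $Z$ and $\xi=1$. Otherwise return $\bot$. Call the resulting distribution $Q$.

Let $m=Ad/(\gamma\epsilon)$ with $A$ large. Run the learner of Lemma 7(c) on $m$ draws from $Q$ labeled by $b$, and let $T\subseteq\mathcal X$ be the set on which it predicts $1$. Except with probability $e^{-d-2}$ its error is at most $\gamma\epsilon$, and hence
$$P\big(\mathrm{Err}(f)\cap\{\mathbf 1_T(x)\ne b(x)\}\big)+\gamma\,P\big(Z\cap\{b(x)=0,\ x\in T\}\big)\ \le\ \gamma\epsilon\ .$$
The first term gives (1.1). By the second, the non-noisy members of $Z$ with $x\in T$ have probability at most $\epsilon$. Adding the noisy examples and $\mathrm{Err}(f)$ gives (1.2).

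It remains to reproduce this experiment without knowing $h$. Draw $m$ examples. If more than $4m\epsilon$ lie in $\mathrm{Err}(f)$, return $\{\emptyset\}$. Otherwise draw
$$J=\left\lceil(d+2)e^{8\gamma m\epsilon}\right\rceil$$
independent vectors of $m$ coins. For each coin vector, and each pattern of $\mathcal B$ on the examples in $\mathrm{Err}(f)$, form a binary sample as follows.

- Examples in $\mathrm{Err}(f)$ are labeled by the pattern.
- Examples in $Z$ whose coin is $1$ are labeled $0$.
- All other examples are replaced by $(\bot,0)$.

Run the binary learner on each sample and put the resulting set in $\mathcal T$, using $\emptyset$ if the sample is not realizable. Since $\gamma m\epsilon=Ad$, we have $\log J=O(d)$. Lemma 7(a) now gives the bound on $|\mathcal T|$.

By Lemma 7(d), except with probability $4e^{-m\epsilon}\le4e^{-d-2}$, at most $4m\epsilon$ examples lie in $\mathrm{Err}(f)$ and at most $4m\epsilon$ are noisy. In that case each coin vector vanishes on all the noisy examples with probability at least $(1-\gamma)^{4m\epsilon}\ge e^{-8\gamma m\epsilon}$.

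Imagine the sequence of coin vectors continued forever, and let $\xi^\star$ be the first that vanishes on the noisy examples. In the case just described, its index is at most $J$ except with probability $e^{-d-2}$. Given the data, the entries of $\xi^\star$ at non-noisy examples are independent coins of bias $\gamma$. Therefore the sample formed from $\xi^\star$ and the pattern of $b$ has exactly the law of the ideal experiment. The total failure probability is at most $6e^{-d-2}<e^{-d}$. □

**Lemma 10.** *Let a predictor $f$ and numbers $\epsilon\in(0,1]$, $\gamma\in(0,1/2]$ be given. From $O(d\log(1/\gamma)/(\gamma\epsilon))$ examples one can form a non-empty list $\mathcal U$ of predictors with $\log|\mathcal U|=O(d\log(1/\gamma))$ and the following property. If $R(f)\le\epsilon$ and $R(h)\le\epsilon$, then with probability at least $1-e^{-d}$ some $u\in\mathcal U$ satisfies*
$$P\big(\mathrm{Err}(u)\setminus\mathrm{Err}(h)\big)\ \le\ \gamma\epsilon\ .$$

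*Proof.* Use three independent batches, each with parameters $d+2$ and $\gamma/5$.

1. Apply Lemma 8 to $\mathrm{Err}(f)$, with the bound $\epsilon$.
2. For each resulting $g$, apply Lemma 9 to $f$ and $g$.
3. For each resulting pair $(g,T)$, apply Lemma 8 to $E=(\mathrm{Err}(f)\cup\mathrm{Err}(g))\cap\{x\in T\}$, with the bound $\min\{1,3\epsilon\}$. Denote the resulting functions by $g'$.

Within a step, the same batch serves all candidates. For each triple $(g,T,g')$, put into $\mathcal U$ the predictor
$$u(x)\ =\ \begin{cases}g(x)\,,&\text{if }x\in T\text{ and }g'(x)=g(x)\\ f(x)\,,&\text{otherwise.}\end{cases}$$
The sample and list sizes are as claimed.

In each step we need success only for the first successful candidate of the preceding step, and that candidate is independent of the current batch. So, except with probability $3e^{-d-2}<e^{-d}$, there is a triple for which the events
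$$\mathrm{Err}(f)\cap\{g(x)\ne h(x)\},\qquad \mathrm{Err}(f)\cap\{g(x)=h(x),\ x\notin T\},\qquad E\cap\{g'(x)\ne h(x)\}$$
have probabilities at most $\gamma\epsilon/5$, $\gamma\epsilon/5$ and $3\gamma\epsilon/5$ respectively.

These events cover $\mathrm{Err}(u)\setminus\mathrm{Err}(h)$. To see this, take an example in that set. If the first case in the definition of $u$ applies, then the example lies in $E$ and $g'(x)=g(x)\ne h(x)$, so the third event occurs. Otherwise the example lies in $\mathrm{Err}(f)$. If neither of the first two events occurs, then $g(x)=h(x)$ and $x\in T$. This forces $g'(x)\ne g(x)$, and again the third event occurs. □

Write $\hat R$ for empirical risk on a fresh sample.

**Lemma 11.** *Let predictors $u_i$ and numbers $\lambda_i\ge0$ with $\sum_ie^{-\lambda_i}\le1$ be given, for finitely many $i$. On $m$ examples, let $\hat u$ minimize $\sqrt{\hat R(u_i)}+\sqrt{\lambda_i/m}$. For each $t>0$, with probability at least $1-2e^{-t}$,*
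$$\sqrt{R(\hat u)}\ \le\ \min_i\left(\sqrt{R(u_i)}+2\sqrt{\lambda_i/m}\right)+2\sqrt{t/m}\ .$$

*Proof.* By Lemma 7(d) and a union bound, with the stated probability
$$\left|\sqrt{\hat R(u_i)}-\sqrt{R(u_i)}\right|\ \le\ \sqrt{\lambda_i/m}+\sqrt{t/m}\qquad\text{for all }i.$$
Apply this to $\hat u$, use minimality, and apply it again to $u_i$. □

**Lemma 12.** *Suppose that $n/d$ exceeds a suitable absolute constant. From $n$ examples one can find a predictor $f$ and a number $\epsilon\in(0,1]$ such that, with probability at least $1-e^{-d}$,*
$$R(f)\ \le\ \epsilon\ =\ O\big(R(h)+d/n\big)\ .$$

*Proof.* For an integer $J\ge0$ to be chosen, put $\epsilon_j=2^{-j}$ and $d_j=d+3+J-j$. Let $f_0$ be arbitrary. For $0\le j<J$, apply Lemma 10 to $f_j$ and $\epsilon_j$, with $\gamma=1/8$ and parameter $d_j$. Select $f_{j+1}$ from the resulting list $\mathcal U$ by Lemma 11, with all $\lambda_i=\log|\mathcal U|$ and $t=d_j$. For the selection use $m=O(d_j/\epsilon_j)$ examples, enough to ensure
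$$2\sqrt{\log|\mathcal U|/m}+2\sqrt{d_j/m}\ \le\ \left(\tfrac1{\sqrt2}-\tfrac12\right)\sqrt{\epsilon_j}\ .$$
If $R(f_j)\le\epsilon_j$ and $R(h)\le\epsilon_j/8$, then a successful list contains a predictor of risk at most $\epsilon_j/4$. So in that case $R(f_{j+1})\le\epsilon_{j+1}$, except with probability $3e^{-d_j}$.

All steps together use $O(\sum_{j<J}d_j2^j)\le A_0d2^J$ examples, for an absolute constant $A_0\ge1$. Take the largest $J$ with $A_0d2^J\le n/3$. Let $j^\star$ be the first $j<J$ with $\epsilon_j<8R(h)$, or $J$ if there is none. By induction, except with probability $\sum_{j<J}3e^{-d_j}\le2e^{-d-3}$,
$$R(f_{j^\star})\ \le\ \epsilon_{j^\star}\ =\ O\big(R(h)+d/n\big)\ .$$

On another $n/3$ examples, select $f$ from $f_0,\ldots,f_J$ by Lemma 11, with $\lambda_j=J-j+1$ and $t=d+3$. Since $\lambda_{j^\star}\le2^{J-j^\star}\le n\epsilon_{j^\star}$, we obtain $R(f)=O(R(h)+d/n)$.

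On the remaining $m=n/3$ examples, set
$$\epsilon=\min\left\{1,\ \left(\sqrt{\hat R(f)}+\sqrt{(d+3)/m}\right)^2\right\}.$$
By Lemma 7(d) this number has the required properties, except with probability $2e^{-d-3}$. The total failure probability is at most $6e^{-d-3}<e^{-d}$. □

Chaining requires two-sided approximations, whereas Lemma 10 is one-sided. However, a one-sided approximation of $h$ that is not two-sided has smaller risk than $h$, and we may stop the chain there.

**Lemma 13.** *Let a predictor $f$ and a number $\epsilon\in(0,1]$ be given. From $n$ examples one can find a predictor $\hat u$ with the following property. If $R(f)\le\epsilon$, then with probability at least $1-e^{-d}$,*
$$R(\hat u)\ \le\ R(h)+O\left(\sqrt{\epsilon d/n}+d/n\right).$$

*Proof.* Let $\mathcal U_0=\{f\}$. For $1\le s\le K$, let $\mathcal U_s$ be the list given by Lemma 10 for $f$ and $\epsilon$, with $\gamma=2^{-s}$ and parameter $d_s=d+s+2$. Then $\log|\mathcal U_s|=O(ds^2)$. Together the lists use $O(dK^22^K/\epsilon)\le A_1d4^K/\epsilon$ examples, for an absolute constant $A_1$.

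Take the largest integer $K$ with $A_1d4^K/\epsilon\le n/2$. If $K<1$, then $\epsilon=O(d/n)$ and we return $f$. Otherwise
$$2^K=\Theta\left(\sqrt{\epsilon n/d}\right).\tag{1.3}$$

Let $\rho(u,v)=P(\mathrm{Err}(u)\,\triangle\,\mathrm{Err}(v))$. Let $\hat\rho$ and $\hat R$ denote empirical values on the remaining $m=n/2$ examples. Define
$$t_s^2=\frac{\log|\mathcal U_{s-1}|+\log|\mathcal U_s|+d_s}{m}=O\!\left(\frac{ds^2}{n}\right),\qquad W_s(u,v)=3t_s\sqrt{\hat\rho(u,v)}+2t_s^2\ .$$
A *chain* is a sequence $u_0,\ldots,u_r$ with $0\le r\le K$ and $u_s\in\mathcal U_s$. Return the last term $\hat u$ of a chain minimizing
$$\hat R(u_r)+\sum_{s=1}^rW_s(u_{s-1},u_s)\ .$$

For every $s$, $u\in\mathcal U_{s-1}$ and $v\in\mathcal U_s$, apply Lemma 7(d) with $t=t_s$ to the two events $\mathrm{Err}(u)\setminus\mathrm{Err}(v)$ and $\mathrm{Err}(v)\setminus\mathrm{Err}(u)$. All these estimates hold except with probability $4\sum_se^{-d_s}$. Each gives $|\hat p-p|\le t_s(2\sqrt{\hat p}+t_s)$, and the two together give $\sqrt{\hat\rho}\le\sqrt\rho+\sqrt2\,t_s$. Hence
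$$\left|\big(\hat R(v)-\hat R(u)\big)-\big(R(v)-R(u)\big)\right|\ \le\ W_s(u,v)\ \le\ 3t_s\sqrt{\rho(u,v)}+7t_s^2\ .$$
All chains start at $f$. Summing the last display along the selected chain and along any other chain, and using minimality, we find that every chain satisfies
$$R(\hat u)\ \le\ R(u_r)+\sum_{s=1}^r\left(6t_s\sqrt{\rho(u_{s-1},u_s)}+14t_s^2\right).\tag{1.4}$$

If $R(h)>\epsilon$, then the chain with $r=0$ gives $R(\hat u)\le R(f)<R(h)$. Assume therefore that $R(h)\le\epsilon$. Except with probability $\sum_se^{-d_s}$, there are $u_s\in\mathcal U_s$ with
$$P\big(\mathrm{Err}(u_s)\setminus\mathrm{Err}(h)\big)\ \le\ \epsilon2^{-s}\qquad(0\le s\le K).$$
Put $N_s=P(\mathrm{Err}(h)\setminus\mathrm{Err}(u_s))$, and note that $N_0\le\epsilon$. Let $r$ be the first $s\ge1$ with $N_s\ge2\epsilon2^{-s}$, or $r=K$ if there is none. In either case
$$R(u_r)\ \le\ R(h)+\epsilon2^{-r}-N_r\ \le\ R(h)+\epsilon2^{-K}-N_r/2\ .$$

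For $s<r$ we have $\rho(u_s,h)\le3\epsilon2^{-s}$. The triangle inequality then gives
$$\rho(u_{s-1},u_s)\le9\epsilon2^{-s}\quad(1\le s<r),\qquad\rho(u_{r-1},u_r)\le7\epsilon2^{-r}+N_r\ .$$
Substitute these bounds into (1.4), and use $6t_r\sqrt{N_r}-N_r/2\le18t_r^2$. We obtain
$$\begin{aligned}R(\hat u)-R(h)&\le\epsilon2^{-K}+\sum_{s=1}^K\left(18t_s\sqrt{\epsilon2^{-s}}+32t_s^2\right)\\&=\epsilon2^{-K}+O\left(\sqrt{\frac{\epsilon d}n}\ \sum_{s\ge1}s2^{-s/2}\right)+O\left(\frac{dK^3}n\right).\end{aligned}$$
Since $K^3=O(2^K)$, each term is $O(\sqrt{\epsilon d/n})$ by (1.3). The total failure probability is at most $5\sum_{s\ge1}e^{-d-s-2}<e^{-d}$. □

*Proof of Theorem 3.* Fix $h\in\mathcal F$ with $R(h)\le L+1/n$. We first consider a given $d\ge D$. Apply Lemma 12 to a quarter of the examples and Lemma 13 to another quarter. With probability at least $1-2e^{-d}$, the resulting predictor $v_d$ has risk at most $R(h)+O(\sqrt{R(h)d/n}+d/n)$. Thus
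$$\sqrt{R(v_d)}\ \le\ \sqrt L+O\left(\sqrt{d/n}\right).$$
If $n/d$ is too small for Lemma 12, this inequality holds for an arbitrary $v_d$.

To remove the dependence on $d$, compute $v_{D+k}$ for $k=1,\ldots,n$, all from the same half of the sample. On the other half, select $\hat f$ among them by Lemma 11 with $\lambda_k=k$.

Given $\delta$, put $t=\log(4/\delta)$ and $k=\lceil t\rceil$. If $k>n$ the theorem is trivial. Otherwise, except with probability $2e^{-D-k}+2e^{-t}\le\delta$,
$$\sqrt{R(\hat f)}\ \le\ \sqrt L+O\left(\sqrt{(D+\log(1/\delta))/n}\right).$$
Squaring gives the claim. □

### 1.2. Proof of Lower Bound.

We give the labels of one hidden member of $\mathcal F$ a small advantage, and apply the inequalities of Le Cam and Fano.

*Proof of Theorem 4.* Put
$$\tau=\frac d{128\,\theta n}\ ,\qquad\Delta=\min\left\{\tfrac14,\ \max\{\sqrt{L\tau},\tau\}\right\},\qquad\kappa=\frac{\Delta^2}{L+\Delta}\ .$$
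Then $L+\Delta\le1/2$ and $\kappa\le\min\{\tau,1/4\}$.

Given a distribution $\nu$ on $\mathcal X$ and $h\in\mathcal F$, define $P_h$ as follows. Draw $x$ from $\nu$, and give the labels independent Bernoulli costs, with mean $L$ for $h(x)$ and mean $L+\Delta$ for the others. Under $P_h$ every predictor satisfies
$$R(f)=L+\Delta\,\nu(f\ne h)\ .$$
It therefore suffices to find $\nu$ and $h$ such that $\nu(\hat f\ne h)>1/8$ with probability greater than $\delta$.

Suppose first that $\log(1/\delta)\ge d/7$. As $D\ge1$, two functions $h,h'\in\mathcal F$ differ at some point. Let $\nu$ be concentrated there. The Hellinger affinity $\beta$ of the two Bernoulli laws satisfies
$$1-\beta=\tfrac12\left(\sqrt{L+\Delta}-\sqrt L\right)^2+\tfrac12\left(\sqrt{1-L}-\sqrt{1-L-\Delta}\right)^2\le\kappa\ .$$
The laws of one observation under $P_h$ and $P_{h'}$ have affinity $\beta^2$ for full feedback, and $1-2(1-\beta)/q$ for uniform logging. In both cases this is at least $1-2\theta\kappa\ge e^{-4\theta\kappa}$. By Le Cam's inequality, under one of the two distributions the learner misses the hidden label with probability at least
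$$\tfrac14e^{-8n\theta\kappa}\ \ge\ \tfrac14e^{-d/16}\ >\ \tfrac14\sqrt\delta\ \ge\ \delta\ .$$

Suppose instead that $\log(1/\delta)<d/7$. Then $D>6d/7$ and $D>6\log16>16$. Let $\nu$ be uniform, with multiplicity, on points $x_1,\ldots,x_D$ witnessing Definition 1.

By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most an $e^{-D/8}$ fraction of $\{0,1\}^D$. So there are at least $e^{D/8}$ binary strings with pairwise distances greater than $D/4$. They are realized by a set $H\subseteq\mathcal F$ in which $\nu(h\ne h')>1/4$ for distinct members. A predictor is within $\nu$-distance $1/8$ of at most one member of $H$.

Choose $h$ uniformly from $H$. Let $P_0$ be defined like $P_h$, but with mean cost $L+\Delta$ for every label. The relative entropy of one observation under $P_h$ with respect to $P_0$ is at most
$$\frac{\theta\,\Delta^2}{(L+\Delta)(1-L-\Delta)}\ \le\ 2\theta\kappa\ .$$
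Hence the mutual information between $h$ and the sample is at most $2n\theta\kappa\le d/64<D/54$. By Fano's inequality, the probability that $\nu(\hat f\ne h)\le1/8$ is at most
$$\frac{D/54+\log2}{D/8}\ <\ \frac12\ .$$
Some $h\in H$ is therefore as required. □

### 1.3. Proofs of Corollaries.

*Proof of Corollary 5.* From a logged observation $(x,a,c(a))$ form the rescaled importance-weighted cost vector
$$\tilde c(y)\ =\ \mathbf 1[y=a]\,\frac{\eta\,c(a)}{\pi(a\mid x)}\ \in[0,1]\ .$$
Under these costs each predictor $f$ has risk $\eta R(f)$, and the best-in-class risk is $\eta L$. Apply Theorem 3 to the examples $(x,\tilde c)$ and divide by $\eta$. This proves the first claim.

The learners do not depend on $\delta$, so integrating their tail bounds gives the upper bound in expectation. For the lower bound take $\delta=1/16$ in Theorem 4, noting that the excess risk there is never negative. □

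*Proof of Corollary 6.* Let $w=q(p+1)$ be the number of parameters. The comparisons $\mathbf 1[s_y(x)\ge s_{y'}(x)]$, for $y<y'$, are thresholds of linear functions of the parameters. As functions of $(x,y,y')$ they therefore form a class of VC dimension at most $w$. A Natarajan-shattered set, together with its label pairs, is shattered by this class. So the Natarajan dimension is at most $w$.

The labels at $D$ points are determined by fewer than $Dq^2$ comparisons. If $D\ge w$, Lemma 7(a) gives $2^D\le(eDq^2/w)^w$, and so $D=O(w\log q)$.

Conversely, the set on which label $0$ is predicted can be any intersection of $q-1$ closed half-spaces. Csikós, Mustafa and Kupavskii [6] proved that for $p\ge4$ the intersections of $k$ half-spaces in $\mathbb R^p$ have VC dimension $\Omega(pk\log k)$. The translation $\psi(y)=\mathbf 1[y=0]$ now gives $D=\Omega(pq\log q)$. □
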